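# THE EXACT COST OF UNDERSMOOTHING IN THE METHOD OF SPACINGS FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Suppose that the data come from a normal mean mixture with kernel standard deviation $h_0$ and a compactly supported mixing distribution, and that the method of spacings is applied with bandwidth $ph_0$, $0<p<1$. We show that $4n/\log n$ times the squared Hellinger loss converges in probability to $1/\operatorname{arccosh}\{1/(1-p^2)\}$, whatever the mixing distribution. The same constant governs the profile function, and it is unchanged when $h_0$ is estimated by Roeder's rule. For a fixed bandwidth, the results also cover mixing densities that are normal up to exponential factors, and they hold for the nonparametric maximum likelihood estimator. No estimator has a smaller constant uniformly over a neighborhood of the true density in the sieve.

## 1. Introduction

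Let $\phi_h$ be the $N(0,h^2)$ density, and let $\mathscr F_h$ be the set of mixtures $\phi_h*Q$, with $Q$ any probability measure. These sets form the sieve of Geman and Hwang (1982). Roeder (1992) considered a sample $X_1,\dots,X_n$ from

$$f_0=\phi_{h_0}*Q_0,\qquad Q_0\text{ compactly supported},\tag{1.1}$$

with $h_0$ and $Q_0$ unknown. Her estimator maximizes over $f\in\mathscr F_h$ the function

$$\operatorname{LPS}(f)=\sigma^{-1}\sum_{k=1}^{n-1}\{\log F(I_k)+\log(n+1)+\gamma_E\}.$$

Here $F(I_k)$ is the mass that $f$ gives to the $k$th gap between order statistics, $\sigma^2=\pi^2/6-1$, and $\gamma_E$ is Euler's constant.

Since $f_0\in\mathscr F_h$ for every $h\le h_0$, it is safer to take $h$ too small than too large. Roeder proved consistency, constructed a bandwidth $\hat h_n$ that eventually exceeds $h_0$, and proposed $p\hat h_n$ as the smallest bandwidth to be used. The choice of $p$ was left to simulation, which indicated good performance on $[0.5h_0,h_0]$.

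We determine what each choice costs. With $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, the loss at bandwidth $ph_0$ is asymptotic to

$$d(p)\,\frac{\log n}{4n},\qquad d(p)=\frac1{\operatorname{arccosh}\{1/(1-p^2)\}},\qquad 0<p<1.\tag{1.2}$$

The estimator behaves as if it fitted $d(p)\log n$ regular parameters. This happens at every $Q_0$, even a point mass.

Bounds on the order of the loss are known for the nonparametric maximum likelihood estimator (NPMLE). For sub-Gaussian mixing distributions, the work of Ghosal and van der Vaart (2001) and Zhang (2009) led to the bound $(\log n)^2/n$. Hundrieser and Manole (2026) reduced it to $(\log n)/n$, and Wang and Li (2026) treated all dimensions. Minimax lower bounds of this order are due to Polyanskiy and Wu (2021) and Kim and Guntuboyina (2022), following Kim (2014). These results leave the constant undetermined.

For the likelihood ratio, Jiang and Zhang (2019) studied the rate of divergence when the mixing distribution is a point mass. Zhang and Volgushev (2025) proved divergence, without a rate, at mixing distributions of infinite support in a bounded parameter set. To our knowledge, neither the constant for the loss nor the one for the likelihood ratio was known, even for a normal mixing distribution.

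The constant is not the one suggested by the usual Hermite expansion. For a normal mixing distribution, convolution damps the $j$th Hermite polynomial by $(1-p^2)^{j/2}$. Counting the terms above the noise level would give $\log$ in place of $\operatorname{arccosh}$ in (1.2). That count is too large because it ignores the positivity of $Q$.

The right count comes from a rescaled Hermite system, essentially the one that Polyanskiy and Wu (2021) obtained from Mehler's formula for their lower bounds. Our main step is a converse to that construction: nearby mixtures have only $o(\log n)$ further directions in which to move. The difficulty is that a fitted mixing distribution need not be dominated by the true one. We control it with a positive test function, in the spirit of the Chebyshev–Markov–Stieltjes inequalities [Szegő (1975)].

Section 2 states the results. Section 3 computes the local dimension of the sieve, and Section 4 deduces the limit theorems. The Appendix deals with the extreme observations and with the passage from likelihoods to spacings.

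## 2. Major results

Let $\Lambda$ denote either of the criteria

$$\Lambda^{\rm sp}(f)=\sum_{k=1}^{n-1}\log\frac{F(I_k)}{F_0(I_k)},\qquad \Lambda^{\rm lik}(f)=\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i)}.$$

Let $\hat f_h$ be any maximizer of $\Lambda$ over $\mathscr F_h$, and call $G_n(h)=\Lambda(\hat f_h)$ the centered profile function. Since $\Lambda^{\rm sp}(f)=\sigma\{\operatorname{LPS}(f)-\operatorname{LPS}(f_0)\}$, the first criterion gives Roeder's estimator. The second gives the NPMLE.

For $0<h<h_0$ and $K<\infty$, let $\mathscr N(h,h_0,K)$ consist of the densities $f_0=\phi_h*q_0$ whose mixing density satisfies

$$\Big|\log q_0(\theta)+\frac{\theta^2}{2(h_0^2-h^2)}\Big|\le K(1+|\theta|)\qquad\text{for all }\theta.\tag{2.1}$$

A density (1.1) belongs to such a class for every $h<h_0$. So does a finite normal mixture with unequal variances, if $h$ is below the smallest component standard deviation and $h_0$ is the largest.

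**THEOREM 2.1.** *Fix $0<h<h_0$ and $K$, and put $D=d(h/h_0)\log n$. For either criterion, uniformly over $f_0\in\mathscr N(h,h_0,K)$,*

$$2G_n(h)=D+O_P\big((\log n)^{5/6}\big),\qquad 4nH^2(\hat f_h,f_0)=D+O_P\big((\log n)^{11/12}\big).$$

*The squared Hellinger distance between the spacings estimator and the NPMLE is $O_P((\log n)^{5/6}/n)$.*

For example, with a unit kernel and a $N(0,\tau^2)$ mixing distribution, $D=\log n/\operatorname{arccosh}(1+\tau^{-2})$. The next theorem shows that the constant cannot be improved within the sieve.

**THEOREM 2.2.** *Let $f_0=\phi_h*q_0\in\mathscr N(h,h_0,K)$ and $0<\varepsilon<1$. Let $\mathscr U$ be the set of probability densities $\phi_h*q$ with $|q/q_0-1|\le\varepsilon$. Then, with the infimum taken over all density estimators,*

$$\inf_{\tilde f}\ \sup_{f\in\mathscr U}\ \Pr\nolimits_f\{4nH^2(\tilde f,f)\ge(1-\varepsilon)D\}\to1.$$

Since $\mathscr U\subset\mathscr N(h,h_0,K')$ for some $K'$, both estimators attain this bound uniformly on $\mathscr U$.

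We now return to model (1.1), and set $d(1)=0$.

**THEOREM 2.3.** *Let $f_0$ be a fixed density of the form (1.1). For either criterion and every $h_1\in(0,h_0)$,*

$$\sup_{h_1\le h\le h_0}\left\{\Big|\frac{2G_n(h)}{\log n}-d\Big(\frac h{h_0}\Big)\Big|+\Big|\frac{4nH^2(\hat f_h,f_0)}{\log n}-d\Big(\frac h{h_0}\Big)\Big|\right\}\to0$$

*in probability. Let $\hat h_n$ be Roeder's bandwidth, a solution of $\max_{\mathscr F_h}\operatorname{LPS}=-b(n\log n)^{1/2}$ with $b>0$ fixed. For $0<p<1$, both ratios, evaluated at $h=p\hat h_n$, converge in probability to $d(p)$.*

Some values of the limit are as follows.

| $p$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $d(p)$ | 2.75 | 1.26 | 0.68 | 0.43 | 0.22 |

When $h_0$ and a bound on the support of $Q_0$ are known, the minimax rate in (1.1) is $\log n/(n\log\log n)$ [Chen and Wu (2026)]. Every fixed $p<1$ therefore misses that benchmark by a factor of order $\log\log n$, at every $Q_0$. Our limits concern Hellinger loss and have logarithmic error terms. They are not offered as approximations to the integrated squared errors that Roeder simulated at $n=200$.

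## 3. Behavior of the sieve near the true density

In this section we show that $\mathscr F_h$ has, near $f_0$, at least $D-o(D)$ and at most $D+o(D)$ effective dimensions. The arguments are deterministic.

By a change of scale, take $h_0=1$. Fix $h<1$, let $f_0\in\mathscr N(h,1,K)$, and put

$$L=\log n,\qquad \rho^2=1-h^2,\qquad s=\tfrac12\operatorname{arccosh}(\rho^{-2}),\qquad c=\tfrac12\coth s.$$

Thus $D=L/(2s)$ and $e^{sD}=\sqrt n$. The constant $C$ may change from line to line but does not depend on $n$ or on the densities. Throughout, $n$ is sufficiently large.

We write $\mu g$ for $\int g\,d\mu$. Let $P$ be the law with density $f_0$ and $P_n$ the empirical measure. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $\|\cdot\|_2$ to Lebesgue measure. Put

$$r=f/f_0,\qquad \mathcal I=[-2\sqrt L,2\sqrt L],\qquad \mathscr H_n=\{f\in\mathscr F_h:H^2(f,f_0)\le L^4/n\}.$$

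Let $\gamma(x)=e^{-x^2/4}$. Completing the square shows that $f_0(x)/\gamma(x)^2$ is a constant multiple of the mean of $q_0(\theta)e^{\theta^2/2\rho^2}$ under $N(\rho^2x,\rho^2h^2)$. Hence

$$|\log(f_0(x)/\gamma(x)^2)|\le C(1+|x|),\qquad P(\mathcal I^c)\le n^{-2}e^{C\sqrt L}.\tag{3.1}$$

Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite functions, scaled so that $\psi_j(x)e^{cx^2/2}$ is a polynomial of degree $j$. Put $\beta(t)=\{c/(\pi(1-e^{-4t}))\}^{1/2}$. Mehler's formula states that, for $t>0$,

$$M_t(x,y):=\sum_je^{-tj}\psi_j(x)\psi_j(y)=\beta(t/2)\exp\Big\{-\frac c2(x^2+y^2)\coth t+\frac{cxy}{\sinh t}\Big\}.$$

In particular, $M_{2t}(y,y)=\beta(t)e^{-cy^2\tanh t}$, so that

$$|\psi_j(y)|\le e^{tj}\beta(t)^{1/2}\exp(-\tfrac12cy^2\tanh t).\tag{3.2}$$

The choice $t=(j+1)^{-1/2}$ gives, for each fixed $A$,

$$|\psi_j(y)|\le\exp(C_A\sqrt{j+1}-A|y|).\tag{3.3}$$

Put $\lambda=\rho^2\cosh s$. From $h^2=2\rho^2\sinh^2s$ we obtain

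$$c\coth s=\frac1{h^2}-\frac12=\frac{\lambda^2}{h^2\rho^2},\qquad \frac c{\sinh s}=\frac\lambda{h^2}.$$

Comparing exponents, we find a constant $\kappa>0$ such that

$$\phi_h(x-\theta)/\gamma(x)=\kappa e^{\theta^2/2\rho^2}M_s(x,\theta/\lambda).$$

Let $\mu_Q$ be the image of $\kappa e^{\theta^2/2\rho^2}Q(d\theta)$ under $\theta\mapsto\theta/\lambda$. Then

$$\frac{\phi_h*Q}{\gamma}=\int M_s(\cdot,y)\,\mu_Q(dy),\qquad \int\psi_j\,\frac{\phi_h*Q}\gamma=e^{-sj}\mu_Q\psi_j.\tag{3.4}$$

We use (3.4) only for $Q$ compactly supported or dominated by a multiple of $q_0$, when all the integrals converge absolutely.

By (2.1), the measure $\mu_0$ corresponding to $q_0$ has a density between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$. Also, $\int M_s(\cdot,y)\,dy$ is a multiple of $\gamma$, because $c\tanh s=1/2$. Using (3.3) and $\psi_j=e^{sj}\int M_s(\cdot,y)\psi_j(y)\,dy$, we get

$$\mu_0|\psi_j|\le e^{C\sqrt{j+1}},\qquad |\psi_j|\le e^{sj+C\sqrt{j+1}}\,\gamma.\tag{3.5}$$

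The first lemma is the Hermite perturbation construction, with the number of directions made explicit.

**LEMMA 3.1.** *There is a space $V\subset L^2(P)$ of mean zero functions, of dimension $m=\lfloor D-L^{2/3}\rfloor$, such that each $v\in V$ satisfies $f_0v=\phi_h*(q_0\tilde v)$ for some $\tilde v$ with*

$$\|v\|_\infty\le\|\tilde v\|_\infty\le e^{-\sqrt L}\sqrt n\,\|v\|.$$

PROOF. Let $V$ consist of the functions $v=\gamma g/f_0$, where $g=\sum_{j\le m}a_j\psi_j$ and $\int\gamma g=0$. By the Cauchy–Schwarz inequality, (3.1) and (3.3),

$$|a|^2=\int g^2\le\|v\|\Big(\int g^2f_0/\gamma^2\Big)^{1/2}\le\|v\|\,|a|\,e^{C\sqrt L}.$$

By (3.4), we may take $\tilde v(\lambda y)$ to be $\sum_ja_je^{sj}\psi_j(y)$ divided by the density of $\mu_0$ at $y$. Then (3.3) gives $\|\tilde v\|_\infty\le e^{sm+C\sqrt L}\|v\|$, which implies the stated bound. Finally, $v$ is a conditional mean of $\tilde v$. □

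For the converse we need a positive function that lies in the span of the $\psi_j$ with $j\le D$, yet controls the Hermite functions of all orders. Put

$$k=\lfloor D/2\rfloor,\qquad \Gamma(y)=\sum_{j\le k}\psi_j(y/\sqrt2)^2.$$

This is a polynomial of degree $2k$ times $e^{-cy^2/2}$, so it lies in that span.

**LEMMA 3.2.** *Fix $A$. There is a continuous function $t(y)>0$ on $|y|\le A\sqrt k$ such that*

$$|\psi_j(y)|\le\exp\{C_A\sqrt L+t(y)(j-D)\}\,\Gamma(y)\qquad\text{for all }j\ge0.$$

PROOF. Let

$$Z(t)=\sum_je^{-2tj}\psi_j(y/\sqrt2)^2=\beta(t)\exp(-\tfrac12cy^2\tanh t).$$

Since $\beta$ is bounded below, (3.2) gives $|\psi_j(y)|\le Ce^{tj}Z(t)$. It suffices to find a bounded $t=t(y)$ with $Z(t)\le e^{C_A\sqrt k-2tk}\Gamma(y)$. We use exponential tilting, as in Cramér's theorem.

Let $N$ take the value $j$ with probability $e^{-2tj}\psi_j(y/\sqrt2)^2/Z(t)$. Differentiation of $\log Z$ gives

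$$\mathbb E_tN=\frac{cy^2}{4\cosh^2t}+\frac1{e^{4t}-1},\qquad \operatorname{Var}_tN=\frac{cy^2\tanh t}{4\cosh^2t}+\frac1{2\sinh^22t}.$$

For $t\ge k^{-1/2}$ the variance is at most $A_1^2k$, for a constant $A_1$. Let $t$ be the least number, not below $k^{-1/2}$, for which $\mathbb E_tN\le k-2A_1\sqrt k$. It is continuous in $y$ and bounded by a constant depending on $A$.

With probability at least $3/4$, $|N-\mathbb E_tN|\le2A_1\sqrt k$. On this event $N\le k$. Moreover $t(k-N)\le C_A\sqrt k$, because either $t=k^{-1/2}$ or $\mathbb E_tN=k-2A_1\sqrt k$. Summing over the event yields $\frac34Z(t)\le e^{C_A\sqrt k-2tk}\Gamma(y)$. □

**THEOREM 3.3.** *Fix $C_0>0$, and let $J=\{x:|x|\le\sqrt{2L}+C_0\}$. There is a space $W\subset L^2(P)$ of dimension at most $D+CL^{5/6}$ such that*

$$\sup_{f\in\mathscr H_n}\ \inf_{w\in W}\|(r-1)1_J-w\|\le n^{-1/2}e^{-\sqrt L}.$$

PROOF. *Step 1: Truncation.* Let $f=\phi_h*Q\in\mathscr H_n$. Removing the part of $Q$ outside $[-10\sqrt L,10\sqrt L]$ changes $f$ by at most $Cn^{-32}$ on $\mathcal I$, and changes $r$ by at most $n^{-20}$ on $J$. The mass removed is $O(L^4/n)$, since $\int_{\mathcal I^c}f\le2H^2(f,f_0)+2P(\mathcal I^c)$.

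We may therefore assume that $Q$ is a subprobability measure on that interval, with $H^2:=H^2(f,f_0)\le CL^4/n$. Write $\mu=\mu_Q$.

*Step 2: A bound for $\mu\Gamma$.* The identity $f-f_0=2\sqrt{f_0}(\sqrt f-\sqrt{f_0})+(\sqrt f-\sqrt{f_0})^2$ gives

$$\int|v|\,|f-f_0|\le2H\|v\|+H^2\|v\|_\infty.$$

Take $v=1_J/\gamma$, or $v=\psi_j/\gamma$ with $j\le D$. By (3.1), (3.3) and (3.5), $\|v\|\le e^{C\sqrt L}$ and $\|v\|_\infty\le\sqrt n\,e^{C\sqrt L}$. Thus $\delta=(f-f_0)/\gamma$ satisfies

$$\int_J|\delta|+\max_{j\le D}\Big|\int\psi_j\delta\Big|\le n^{-1/2}e^{C\sqrt L}.\tag{3.6}$$

Now (3.4) and (3.5) give $|\mu\psi_j|\le e^{C\sqrt L}$ for $j\le D$. By (3.3), $\|\Gamma\|_2\le e^{C\sqrt L}$. Expanding $\Gamma$ in Hermite functions, we conclude that

$$\mu\Gamma\le e^{C\sqrt L}.\tag{3.7}$$

*Step 3: Splitting the mixing measure.* Put $\epsilon=L^{-1/3}$ and $T=L^{2/3}$. Apply Lemma 3.2 on the support of $\mu$. Let $\mu_1$ be the restriction of $\mu$ to $\{y:t(y)\le s-\epsilon\}$, and let $\mu_2=\mu-\mu_1$. Define $g_i=\int M_s(\cdot,y)\mu_i(dy)$ for $i=0,1,2$, so that

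$$\delta=(g_1-g_0)+g_2.$$

Because $\mu$ is positive, Lemma 3.2 and (3.7) imply

$$\Big|\int\psi_jg_1\Big|\le n^{-1/2}e^{C\sqrt L-\epsilon(j-D)}\qquad(j>D),\tag{3.8}$$

$$\Big|\int\psi_jg_2\Big|\le n^{-1/2}e^{C\sqrt L+\epsilon(D-j)}\le n^{-1/2}e^{CT}\qquad(j\le D).\tag{3.9}$$

By (3.5), the bound (3.8) also holds for $g_0$. For a large constant $C_1$, it follows that $g_1-g_0$ is within $n^{-1/2}e^{-C_1\sqrt L/2}$, in $\|\cdot\|_2$, of

$$W_1=\operatorname{span}\{\psi_j:j\le D+C_1L^{5/6}\}.$$

By (3.6) and (3.9), the coefficients of $g_1-g_0$ with $j\le D$ are at most $n^{-1/2}e^{CT}$. Hence $\|g_1-g_0\|_2\le n^{-1/2}e^{CT}$. A second use of (3.6) gives

$$\int_Jg_2\le n^{-1/2}e^{CT}.\tag{3.10}$$

*Step 4: Approximation of $g_2$.* The function $\gamma g_2$ is a normal mixture whose mixing measure is positive and carried by $[-10\sqrt L,10\sqrt L]$. Therefore $g_2$ is entire, and

$$|g_2'|\le C\sqrt L\,g_2\ \text{ on }\mathcal I,\qquad |g_2(x+iy)|\le g_2(x)e^{y^2/2h^2}.$$

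The first inequality and (3.10) give $\sup_Jg_2\le n^{-1/2}e^{CT}$.

Divide $J$ into $O(\sqrt{L/T})$ intervals of length between $\sqrt T/2$ and $\sqrt T$. About each midpoint take the disc of radius $\sqrt T$. If its real diameter lies in $J$, then $|g_2|\le n^{-1/2}e^{CT}$ on the disc. Only boundedly many discs fail this condition, and on them $|g_2|\le n^{-1/2}e^{C\sqrt{LT}}$.

By Cauchy's estimates, Taylor polynomials of degrees $O(T)$ and $O(\sqrt{LT})$, respectively, approximate $g_2$ on the intervals to within $n^{-1/2}e^{-T}$. These piecewise polynomials lie in a space $W_2$ that does not depend on $f$ and has dimension $O(\sqrt{LT})=O(L^{5/6})$.

Finally, $r-1=\gamma\delta/f_0$, and $\|1_J\gamma g/f_0\|^2\le e^{C\sqrt L}\int_Jg^2$ for any $g$. Take $W=1_J(\gamma/f_0)(W_1+W_2)$, with $C_1$ large. □

## 4. Proofs of the limit theorems

**4.1. *A fixed bandwidth.*** For a finite-dimensional space $U$ of functions in $L^2(P)$, define $\xi_U\in U$ by

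$$\langle\xi_U,u\rangle=(P_n-P)u\qquad(u\in U).$$

**LEMMA 4.1.** *Suppose that $\dim U=k$ and $\|u\|_\infty\le\eta\sqrt n\|u\|$ on $U$, where $\eta\le1$. Then $n\|\xi_U\|^2$ has variance at most $6k$ and mean at most $k$. The mean equals $k$ if $Pu=0$ on $U$. Moreover,*

$$\sup_{u\in U,\ \|u\|=1}|(P_n-P)u^2|=O_P(\eta\sqrt k).$$

PROOF. Let $\mathbf u$ be the vector formed by an orthonormal basis, so that $|\mathbf u|^2\le\eta^2n$. The vectors $Y_i=\mathbf u(X_i)-P\mathbf u$ have covariance $\Sigma\le I$ and satisfy $|Y_i|^2\le4n$. The variable $n\|\xi_U\|^2=n^{-1}|\sum Y_i|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $n^{-1}\mathbb E|Y_1|^4+2\operatorname{tr}\Sigma^2\le6k$. The expected squared Frobenius norm of $(P_n-P)\mathbf u\mathbf u^{\mathsf T}$ is at most $n^{-1}P|\mathbf u|^4\le\eta^2k$. □

PROOF OF THEOREM 2.1. We first bound $G_n(h)$ from below. By Lemmas 3.1 and 4.1, $n\|\xi_V\|^2=m+O_P(\sqrt L)$. With probability tending to 1, $f^*=f_0(1+\xi_V)$ has a positive mixing density and belongs to $\mathscr H_n$. We have $P_n\xi_V=\|\xi_V\|^2$ and $\|\xi_V\|_\infty=O_P(\sqrt Le^{-\sqrt L})$. Expansion of the logarithm and Lemma 4.1 therefore give

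$$2\Lambda^{\rm lik}(f^*)=n\|\xi_V\|^2+o_P(1).$$

By (A.3) in the Appendix, for either criterion,

$$2G_n(h)\ge D-O_P(L^{2/3}).\tag{4.1}$$

For the upper bound, put $z_f=2(\sqrt r-1)$, so that $\|z_f\|=2H(f,f_0)$. Take $C_0$, $B$, $U$ and $u_f$ from Theorem A.3, and $W$ from Theorem 3.3. Let $W'$ be the orthogonal projection of $W$ into $U$. Put $\zeta=\xi_{W'}$, which is the projection of $\xi_U$ onto $W'$. Lemma 4.1 gives

$$n\|\zeta\|^2\le D+O_P(L^{5/6}),\qquad n\|\xi_U\|^2=O_P(L^2).\tag{4.2}$$

Functions in $U$ vanish off $B\subset J$. By (A.2), the projection of $(r-1)1_J$ onto $U$ is thus within $n^{-10}$ of $u_f$. Hence $u_f$ is within $2n^{-1/2}e^{-\sqrt L}$ of $W'$, and uniformly on $\mathscr H_n$,

$$n(P_n-P)u_f=n\langle\zeta,u_f\rangle+o_P(1).$$

Substitute this in (A.4) and complete the square:

$$\Lambda(f)\le\frac n2\|\zeta\|^2-\frac n2\|u_f-\zeta\|^2-\frac n4\|z_f1_{B^c}\|^2+O_P(L^{2/3}).$$

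By (A.2), replacing $u_f$ by $z_f1_B$ changes the right side by $o_P(1)$. Since $\zeta$ vanishes off $B$,

$$\Lambda(f)\le\frac n2\|\zeta\|^2-\frac n4\|z_f-\zeta\|^2+O_P(L^{2/3}).\tag{4.3}$$

By (A.1), with probability tending to 1, every $f\in\mathscr F_h$ with $\Lambda(f)\ge-L^2$ lies in $\mathscr H_n$. This includes $\hat f_h$. It follows from (4.1)–(4.3) that both $2G_n(h)$ and $n\|\zeta\|^2$ equal $D+O_P(L^{5/6})$, and then that

$$n\|z_{\hat f_h}-\zeta\|^2=O_P(L^{5/6}).$$

Since $\zeta$ is the same for the two criteria, the remaining assertions follow from the triangle inequality. □

Inequality (4.3) also shows that, uniformly over $f\in\mathscr F_h$ with $\Lambda(f)\ge-L^2$,

$$\big|2\sqrt nH(f,f_0)-\sqrt D\big|\le\{2D-4\Lambda(f)\}_+^{1/2}+O_P(L^{5/12}).\tag{4.4}$$

**4.2. *Arbitrary estimators.*** We use a Bayesian reduction to a Gaussian shift, as is usual for exact minimax constants [Pinsker (1980)].

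PROOF OF THEOREM 2.2. Let $\mathbf v$ be the vector formed by an orthonormal basis of $V$, and let $\eta=e^{-\sqrt L}$. Put

$$f_a=f_0(1+a\cdot\mathbf v/\sqrt n),\qquad a\in\mathbb R^m,\ |a|\le L^3.$$

By Lemma 3.1, $f_a\in\mathscr U$ and $|f_a/f_0-1|\le L^3\eta$. Draw $a$ uniformly from this ball, and then draw the sample from $f_a$.

Given $a$, the vector $Y=\sqrt nP_n\mathbf v$ has mean $a$ and covariance at most $2I$. The matrix $P_n\mathbf v\mathbf v^{\mathsf T}$ has mean within $L^3\eta$ of $I$ in operator norm. Its fluctuation is $O_P(\eta\sqrt m)$, as in Lemma 4.1. Consequently,

$$\sup_{|a'|\le L^3}\big|\Lambda^{\rm lik}(f_{a'})-a'\cdot Y+\tfrac12|a'|^2\big|=o_P(1).$$

Since $m=O(L)$, with probability tending to 1 we have $|a|\le L^3-2L$ and $|Y-a|\le L$. The $N(Y,I)$ law then gives mass $1-o(1)$ to the parameter ball. Thus the posterior density is at most $1+o_P(1)$ times the $N(Y,I)$ density.

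Among balls of a given radius, the one centered at $Y$ has the largest $N(Y,I)$ measure. Also $\Pr\{\chi_m^2\le(1-\varepsilon/2)m\}\to0$. Hence, uniformly over estimators $\hat a$,

$$\Pr\{|\hat a-a|^2\le(1-\varepsilon/2)m\}\to0.$$

Given $\tilde f$, take $\hat a=2\sqrt n\int(\tilde ff_0)^{1/2}\mathbf v$. With $f_a$ in place of $\tilde f$, this expression equals $a+O(L^6\eta)$. Bessel's inequality gives $|\hat a-a|\le2\sqrt nH(\tilde f,f_a)+o(1)$. Since $m/D\to1$, the theorem follows. □

**4.3. *Varying and data-based bandwidths.***

PROOF OF THEOREM 2.3. Given $\varepsilon>0$, choose $h_1<\dots<h_{k+1}=h_0$ so that $d(h/h_0)$ varies by at most $\varepsilon$ on each $[h_i,h_{i+1}]$. For $h$ in this interval,

$$G_n(h_{i+1})\le G_n(h)\le G_n(h_i),\qquad \hat f_h\in\mathscr F_{h_i}.$$

Also $G_n(h_0)\ge0$. Theorem 2.1 at $h_1,\dots,h_k$ bounds the first error in the statement by $\varepsilon+o_P(1)$. Inequality (4.4), applied in $\mathscr F_{h_i}$, gives

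$$\big|2(n/L)^{1/2}H(\hat f_h,f_0)-d(h_i/h_0)^{1/2}\big|\le(2\varepsilon)^{1/2}+o_P(1)$$

uniformly on the interval. This proves the first assertion.

For the second, it suffices to show that $\hat h_n\to h_0$ in probability. Darling (1953) proved that $n^{-1/2}\operatorname{LPS}(f_0)$ is asymptotically standard normal. For the spacings criterion, therefore,

$$G_n(\hat h_n)=-\sigma b\sqrt{nL}\,(1+o_P(1)).$$

Since $G_n(h)\ge0$ for $h\le h_0$, we have $\hat h_n>h_0$ with probability tending to 1. The bound (A.1), applied in $\mathscr F_{h_0/2}$, then shows that $H(\hat f_{\hat h_n},f_0)\to0$ in probability.

If $\varphi$ is the characteristic function of $Q_0$, then

$$|\varphi(t)|e^{-h_0^2t^2/2}\le e^{-\hat h_n^2t^2/2}+2H(\hat f_{\hat h_n},f_0).$$

Suppose that $\Pr\{\hat h_n>h'\}\not\to0$ for some $h'>h_0$. Then $|\varphi(t)|\le\exp\{-(h'^2-h_0^2)t^2/2\}$ for all $t$. By Fourier inversion $Q_0$ would have an entire density, which is impossible for a compactly supported distribution. □

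REMARK. Because $d(p)$ does not involve $Q_0$, it calibrates a confidence set. Consider

$$\Big\{f\in\mathscr F_{p\hat h_n}:\ 2\sigma\big[\operatorname{LPS}(\hat f_{p\hat h_n})-\operatorname{LPS}(f)\big]\le t\log n\Big\},\qquad 0<p<1,$$

where $\hat f$ is the spacings estimator. At each fixed density (1.1), Theorem 2.3 shows that the coverage probability tends to 1 if $t>d(p)$ and to 0 if $t<d(p)$. By (4.4), the Hellinger diameter of the set is $O_P(\sqrt{(\log n)/n})$.

## APPENDIX

We retain the conventions of Section 3. A quadratic expansion of the criterion is valid only where the observations are plentiful, so the extremes of the sample need separate treatment. Let $\mathscr G$ be the set of $f\in\mathscr F_h$ for which $r\ge1/2$ somewhere in $\mathcal I$. It contains $\mathscr H_n$.

**LEMMA A.1.** *There is a constant $\alpha>0$ with the following property. For $f\in\mathscr G$ and $x\in\mathcal I$, we have $|\log r(x)|\le CL$ and*

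$$|f(x+w)/f(x)-1|\le1/4\qquad\text{for complex }|w|\le\alpha/\sqrt L.$$

*In particular, $\log r$ is analytic on this disc and differs there from $\log r(x)$ by at most 1.*

PROOF. By (3.1), $f=\phi_h*Q$ is at least $n^{-3}$ somewhere in $\mathcal I$. The mass of $Q$ outside $[-5\sqrt L,5\sqrt L]$ contributes at most $Cn^{-9/2}$ there. Hence $Q[-5\sqrt L,5\sqrt L]\ge n^{-4}$, and $f\ge n^{-C}$ throughout $\mathcal I$. This proves the first claim.

Let $\Theta$ have the law $\phi_h(x-\theta)Q(d\theta)/f(x)$. Then

$$\mathbb Ee^{(\Theta-x)^2/2h^2}=\phi_h(0)/f(x)\le n^C.$$

By Jensen's inequality, $Y=(\Theta-x)/(h\sqrt L)$ satisfies $\mathbb Ee^{Y^2/2}\le C$. The second claim follows, for small $\alpha$, from

$$f(x+w)/f(x)=\mathbb E\exp\{w\sqrt L\,Y/h-w^2/2h^2\}.$$

For the last claim, apply the second to both $f$ and $f_0$. □

Divide $\mathcal I$ into $O(L)$ equal *cells* of length between $\alpha/(2\sqrt L)$ and $\alpha/\sqrt L$. On each cell $f_0$ varies by a bounded factor and, by Cauchy's estimate, the total variation of $\log r$ is at most $C$.

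As Roeder observed, $F(I_k)/F_0(I_k)=r(X_k^*)$ for some $X_k^*\in I_k$. If $S$ is an interval containing $0$ and the sample, it follows that

$$|\Lambda^{\rm sp}(f)-\Lambda^{\rm lik}(f)|\le|\log r(0)|+2\int_S|(\log r)'|.\tag{A.0}$$

The next lemma uses the standard affinity argument; compare Wong and Shen (1995).

**LEMMA A.2.** *Let $S$ be a union of $N$ cells, and let $0<\epsilon\le1/L$. With probability at least $1-1/L$, for all $f\in\mathscr G$,*

$$nP_n(1_S\log r)\le2nP\{1_S(\sqrt r-1)\}+\epsilon nP_n(S)+CN\log^2(1/\epsilon).$$

*Consequently, with probability tending to 1, for either criterion,*

$$\Lambda(f)\le-\tfrac14nH^2(f,f_0)+CL^3\qquad\text{for all }f\in\mathscr F_h.\tag{A.1}$$

PROOF. On each cell, expand $\log r$ about the midpoint in powers of $w\sqrt L/\alpha$, a variable of modulus at most $1/2$. The constant term is $O(L)$, and the other coefficients are bounded by 1. Keep $O(\log(1/\epsilon))$ terms, round them to multiples of $\epsilon/8$, and subtract $\epsilon/2$. Exponentiating, we obtain at most $\exp\{CN\log^2(1/\epsilon)\}$ functions $g$, such that every $r$ satisfies $g\le r\le e^\epsilon g$ on $S$ for one of them. For each $g$,

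$$\mathbb E\exp\{\tfrac n2P_n(1_S\log g)\}\le\exp[nP\{1_S(\sqrt g-1)\}].$$

Markov's inequality and a union bound prove the first assertion.

With probability tending to 1, the sample lies in $\mathcal I$. Take $S=\mathcal I$ and $\epsilon=1/n$, and note that $2P\{1_{\mathcal I}(\sqrt r-1)\}\le-H^2(f,f_0)+2P(\mathcal I^c)$. This gives (A.1) on $\mathscr G$ for the likelihood. By (A.0), the two criteria differ on $\mathscr G$ by at most $CL$. Outside $\mathscr G$, both are at most $-(n-1)\log2\le-nH^2(f,f_0)/4$. □

**THEOREM A.3.** *For some constant $C_0$ there are a set $B\subset J=\{|x|\le\sqrt{2L}+C_0\}$ and a space $U$ of functions vanishing off $B$, with $\dim U=O(L^2)$ and $\|u\|_\infty\le CL^{-9}\sqrt n\|u\|$ on $U$, for which the following holds. To each $f\in\mathscr H_n$ there corresponds $u_f\in U$ such that, with $z_f=2(\sqrt r-1)$,*

$$\|u_f-(r-1)1_B\|_\infty\le n^{-10},\qquad \|u_f-z_f1_B\|\le CL^{-5}n^{-1/2}.\tag{A.2}$$

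*Uniformly on $\mathscr H_n$,*

$$\Lambda^{\rm sp}(f)-\Lambda^{\rm lik}(f)=O_P(\sqrt L),\tag{A.3}$$

$$\Lambda(f)\le n(P_n-P)u_f-\frac n2\|u_f\|^2-\frac n4\|z_f1_{B^c}\|^2+O_P(L^{2/3}).\tag{A.4}$$

PROOF. Let $B$ be the union of the cells of probability at least $L^{20}/n$. Let $E$ be the union of the other cells of probability at least $L^{-2}/n$. Then $nP((B\cup E)^c)\to0$, so we may assume that the sample lies in $B\cup E$. By (3.1), for a suitable $C_0$,

$$\{|x|\le\sqrt{2L}-C_0\}\subset B\subset B\cup E\subset J.$$

Thus $J\setminus B$ meets only $O(\sqrt L)$ cells.

Let $U$ consist of the functions that are polynomials of degree at most $C_1L$ on each cell of $B$ and vanish elsewhere. On an interval, a polynomial of degree $k$ is bounded by $k+1$ times its root mean square, as its Legendre expansion shows. This gives the stated bound for $\|u\|_\infty$.

Let $f\in\mathscr H_n$. Each cell of $B$ contains a point at which $(\sqrt r-1)^2\le L^{-16}$. By Lemma A.1, $|r|\le C$ on the disc about its midpoint. For large $C_1$, Taylor expansion gives $u_f\in U$ with

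$$|r-1-u_f|+|r'-u_f'|\le n^{-10}\qquad\text{on each cell of }B.$$

Since $r$ is bounded on $B$, we have $\|u_f\|\le CL^2/\sqrt n$, and hence $\|u_f\|_\infty\le CL^{-7}$. The identity $z_f=r-1-z_f^2/4$ now yields (A.2).

A polynomial of degree $k$ has at most $k$ monotone pieces. The total variation of $\log r$ on $B$ is therefore $O(L\cdot L\cdot L^{-7})$. On $J\setminus B$ it is $O(\sqrt L)$. Thus (A.3) follows from (A.0).

It remains to prove (A.4) for the likelihood. On $B$, expansion of the logarithm and Lemma 4.1 give

$$nP_n(1_B\log r)=nP_nu_f-\frac n2\|u_f\|^2+o_P(1).$$

On $E$, apply Lemma A.2 with $N=O(\sqrt L)$ and $\epsilon=L^{-21}$. Since $nP(E)=O(L^{41/2})$ and $z_f\ge-2$,

$$nP_n(1_E\log r)\le nP(z_f1_{B^c})+O_P(\sqrt L\log^2L).$$

Finally, $P(r-1)=0$ implies

$$P(z_f1_{B^c})=-Pu_f-\tfrac14\|z_f1_{B^c}\|^2+O(n^{-10}).$$

Combining the last three displays gives (A.4). □
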